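# On the Estimation of Integral Functionals with an Arbitrary Integrand

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A periodic function $f$ of $d$ variables, lying in a Hölder ball of order $s$, is observed in Gaussian white noise of level $\sigma$. We study the estimation of $T(f)=\int\varphi(Df)$, where $D$ is a partial derivative of order $0\le k<s$, $|Df|\le M$, and $\varphi$ is *any* continuous function.

We bound the minimax risk above and below by one expression. It is the modulus of continuity of $T$ plus the largest, over $2\le m\le\lceil\log(1/\sigma)\rceil$, of the errors in approximating $\varphi$ by polynomials of degree less than $m$ on intervals of an explicit length $\rho_m(\sigma)$. The two bounds differ by constant factors in the risk and in $\sigma$, which do not depend on $\varphi$, and by an arbitrarily small margin at the ends of $[-M,M]$. The lower bound requires $M$ to be at most a fixed multiple of the radius of the ball. It uses only segments and hyperrectangles, and its main device is a test of the even against the odd vertices of a hypercube spread over several resolution levels.

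For $k=0$ and $\varphi$ smooth near $\pm M$, we deduce a necessary and sufficient condition on $\varphi$ for estimation at the parametric rate.

*AMS subject classifications.* Primary 62G05, 62C20; secondary 41A10.

*Key words and phrases.* Integral functionals, minimax risk, Gaussian white noise, hypercube subproblem, local polynomial approximation, regular functionals.

## 1. Introduction

The estimation of $\int (f^{(k)})^2$ was studied by Bickel and Ritov (1988), Donoho and Nussbaum (1990) and Fan (1991). Fan asked what determines the difficulty of a nonlinear functional. For quadratic functionals he found two sources, the hardest one-dimensional subproblem and a hypercube of growing dimension, and he suggested that hypercubes would serve for other functionals too. Later work treated smooth integrands and particular nonsmooth ones, by different methods and with different rates. This leaves a natural question: can the difficulty of an integral functional be read off from its integrand, whatever the integrand is?

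Suppose that we observe

$$dY(x)=f(x)\,dx+\sigma\,dW(x),\qquad x\in[0,1]^d, \tag{1.1}$$

where $f$ is periodic. Let $D$ be a partial derivative of total order $k\ge0$. Let $s>k$ and put $\alpha=s-k$. Write $\|f\|_s$ for the larger of $\|f\|_\infty$ and the Hölder constants, with exponent $s-\lceil s\rceil+1$, of the derivatives of order $\lceil s\rceil-1$. The constraint and the functional are

$$\Sigma=\{f:\|f\|_s\le B,\ \|Df\|_\infty\le M\},\qquad T(f)=\int\varphi(Df(x))\,dx, \tag{1.2}$$

where $\varphi:\mathbb R\to\mathbb R$ is continuous. The minimax risk and the modulus of continuity are

$$R(\sigma)=\inf_{\hat T}\sup_{f\in\Sigma}\{E_f(\hat T-T(f))^2\}^{1/2},$$

$$\omega(\sigma)=\sup\{|T(f_1)-T(f_2)|:f_1,f_2\in\Sigma,\ \|f_1-f_2\|_2\le\sigma\}.$$

The modulus measures the hardest one-dimensional subproblem.

To describe the rest of the difficulty, let $L=\lceil\log(1/\sigma)\rceil$. For $1\le m\le L$ put

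$$\mu_m=\max(1,m^2/L),\qquad h_m=(\mu_m\sigma^2)^{1/(2s+d-d/m)},\qquad r_m=h_m^\alpha/\mu_m,\qquad \rho_m=mr_m. \tag{1.3}$$

For an interval $I$, let $E_m(t;I)$ be the supremum, over subintervals of $I$ of length at most $t$, of the error of best uniform approximation to $\varphi$ by polynomials of degree less than $m$. Define

$$\Omega_I(\sigma)=\max_{2\le m\le L}E_m(\rho_m;I). \tag{1.4}$$

Fix $0<\varepsilon<M$, and from now on let $I=[-M+\varepsilon,M-\varepsilon]$ and $J=[-M-\varepsilon,M+\varepsilon]$. Assume that $M\le c_0B$, where $c_0=c_0(s,d,D)>0$ and $c_0=1$ when $k=0$. Our main result is that, for every continuous $\varphi$ and every $\sigma\le\sigma_0$,

$$c\,\{\omega(\sigma)+\Omega_I(\sigma/\Gamma)\}\ \le\ R(\sigma)\ \le\ C\,\{\omega(\sigma)+\Omega_J(\Gamma\sigma)\}. \tag{1.5}$$

*None of $c,C,\Gamma,\sigma_0$ depends on $\varphi$.* In particular, the integrand may change with $\sigma$. The difference between $I$ and $J$ concerns only the behavior of $\varphi$ at the two ends of the range. Apart from this, (1.5) determines within constant factors the noise level at which a given accuracy becomes attainable.

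The term $m=2$ is Fan's hypercube bound. The term $m=L$ accounts for singularities such as that of $|u|$. The terms between them are also needed: each fixed order dominates all the others for some integrands. For $k=0$ the modulus $\omega$ is just the term $m=1$, so the risk is expressed entirely through polynomial approximation of $\varphi$.

As a consequence we can say which integrands are *regular*, meaning that $R(\sigma)=O(\sigma)$. Let $k=0$, and let $\varphi$ be $C^4$ near $\pm M$ and not affine on $[-M,M]$. Then $\varphi$ is regular if and only if $s\ge d/4$ and its fourth modulus of smoothness on $[-M,M]$ satisfies

$$\omega_4(\varphi,t)=O\big(t^{\gamma}\log^{\gamma-1/2}(1/t)\big),\qquad \gamma=1+\frac d{2s}.$$

Unless we say otherwise, $c$, $C$ and the meaning of "small $\sigma$" depend only on $s,d,D,B,M,\varepsilon$. They never depend on $m$. We also write

$$h=(L\sigma^2)^{1/(2s+d)},\qquad a=h^\alpha . \tag{1.6}$$

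Thus $a$ is the usual rate for estimating $Df$ in the supremum norm, and $\rho_L\asymp a$.

*Content.* Section 2 gives the lower bound and Section 3 the estimator. Section 4 characterizes regular integrands and works out examples. Section 5 compares the results with earlier work, and Section 6 discusses their scope. The proofs are in Section 7.

## 2. The parity bound

By a hyperrectangle we mean a set $\{f_0+\sum\theta_ie_i:|\theta_i|\le1\}$ with finitely many orthogonal $e_i$. Segments are included. Let $R_0(\sigma)$ be the supremum of the minimax risks over the hyperrectangles contained in $\Sigma$. Clearly $R_0\le R$.

If we place copies of the same perturbation in disjoint cubes, $T$ becomes a sum. The following lemma handles such sums.

**Lemma 1.** *Suppose that $y_{ij}=\theta_{ij}\sqrt{S_j}+z_{ij}$ for $i\le n$ and $j\le K$, where the $z_{ij}$ are independent standard normal and $\theta_i\in[-1,1]^K$. Let $R_1$ be the minimax root mean squared error for $\sum_it(\theta_i)$, where $t$ is continuous.*

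*For each $j$, let $\xi_j$ be a signed measure on $[-1,1]$ that annihilates the polynomials of degree less than $m_j$, where $m_j\ge1$. Assume that $|\xi_j|$ is a symmetric probability measure, and put $\xi=\bigotimes_j\xi_j$. If*

$$8n\prod_j\frac{S_j^{m_j}e^{2S_j}}{m_j!}\le1, \tag{2.1}$$

*then $n|\int t\,d\xi|\le2R_1+2\sqrt n\,(\max t-\min t)$.*

Our main choice of $\xi$ comes from the hypercube $\{-1,1\}^m$. One prior is uniform on the vertices with $\prod\epsilon_i=1$, and the other on those with $\prod\epsilon_i=-1$. They agree on every polynomial of degree less than $m$. The difference between the two expected values of $T$ is an average of $m$th differences of $\varphi$.

The signs have to be attached to bumps in the right way. If all $m$ signs multiply one bump, they must share the amplitude allowed at one resolution. We instead attach them to *nested* bumps at about $\min(m,L/m)$ consecutive resolutions. Each resolution then carries only about $\mu_m$ signs, which explains the factor $\mu_m$ in (1.3).

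**Theorem 1.** *There is $c_0=c_0(s,d,D)>0$, equal to $1$ when $k=0$, such that the following holds if $M\le c_0B$. There are $c,\Gamma,\sigma_0>0$ such that, for every continuous $\varphi$ and $\sigma\le\sigma_0$,*

$$R(\sigma)\ge R_0(\sigma)\ge c\,\{\omega(\sigma)+\Omega_I(\sigma/\Gamma)\}.$$

The second modulus of smoothness satisfies $\omega_2(\varphi,\lambda t)\le(1+\lambda)^2\omega_2(\varphi,t)$. Hence $E_2(t;I)\ge c_\varphi t^2$ for small $t$, unless $\varphi$ is affine on $I$. So Fan's nonregular rate is a lower bound for all nonlinear integrands.

**Corollary 1.** *If $M\le c_0B$ and $\varphi$ is not affine on $[-M,M]$, then $R(\sigma)\ge c_\varphi\,\sigma^{8(s-k)/(4s+d)}$ for small $\sigma$, with $c_\varphi>0$.*

## 3. Truncated polynomial estimators

We use a pilot estimate to locate $Df(x)$, and replace $\varphi$ near that value by a polynomial. The main task is then to estimate weighted powers of the residual, with a bound of the right order for all degrees up to $L$.

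Take a periodized Daubechies wavelet basis whose smoothness and number of vanishing moments exceed $s$; see Giné and Nickl (2016, Chapter 4). Let $\Pi_0$ be the projection onto the scaling functions of dyadic width in $(h/2,h]$. Let $\Pi_1,\Pi_2,\dots$ be the projections onto the successive detail spaces. Put

$$H_j=2^{-j}h,\qquad a_j=H_j^\alpha,\qquad \tau_j=\sigma H_j^{-k-d/2}.$$

Fix a continuous function $g_0$ and a constant $C_1$, and let

$$\Sigma'=\{f\in\Sigma:\|Df-g_0\|_\infty\le C_1a\}.$$

For $f\in\Sigma'$, the residual $v=Df-g_0$ is the sum of $v_0=D\Pi_0f-g_0$ and the functions $v_j=D\Pi_jf$, $j\ge1$. They satisfy $\|v_j\|_\infty\le Ca_j$.

From an observation of noise level $\sqrt2\sigma$ we obtain $v_j+Z_j$, where the $Z_j$ are independent centered Gaussian fields with

$$\operatorname{Var}Z_j(x)\le C\tau_j^2,\qquad \operatorname{Cov}(Z_j(x),Z_j(x'))=0\ \text{ if }|x-x'|>CH_j. \tag{3.1}$$

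Distances are taken on the torus.

For a finitely supported multi-index $\beta=(\beta_0,\beta_1,\dots)$, put $\beta!=\prod\beta_j!$ and $v^\beta=\prod v_j^{\beta_j}$. If $\beta\ne0$, let $j(\beta)$ be its highest occupied level. Define

$$A_\beta=\frac{\prod a_j^{\beta_j}}{\beta!},\qquad N_\beta=H_{j(\beta)}^{d/2}\,\frac{\prod\tau_j^{\beta_j}}{\sqrt{\beta!}}. \tag{3.2}$$

These measure the size of an interaction and the noise incurred in estimating it. In the expansion $v^m=m!\sum_{|\kappa|=m}v^\kappa/\kappa!$ we retain only the finite set

$$\mathcal K_m=\{\kappa:|\kappa|=m,\ N_\beta\le A_\beta\text{ for all }0\ne\beta\le\kappa\}.$$

Define Hermite polynomials by $\sum_l\mathrm{He}_l(y;V)t^l/l!=e^{ty-t^2V/2}$. For a weight function $p$, the estimator is

$$\hat U_m=m!\sum_{\kappa\in\mathcal K_m}\frac1{\kappa!}\int p(x)\prod_j\mathrm{He}_{\kappa_j}\big(v_j(x)+Z_j(x);\operatorname{Var}Z_j(x)\big)\,dx. \tag{3.3}$$

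**Proposition 1.** *For small $\sigma$, $2\le m\le L$, bounded measurable $p$ and $f\in\Sigma'$,*

$$\Big\{E\Big(\hat U_m-\int p\,v^m\Big)^2\Big\}^{1/2}\le\|p\|_\infty(C\rho_m)^m .$$

*The constant may depend on $C_1$, but not on $g_0$.*

The linear term needs separate treatment, because for $k\ge1$ it benefits from integration by parts. We estimate it by a minimax affine rule and bound its modulus by that of $T$. This gives the upper bound.

**Theorem 2.** *For any $B,M>0$ there are $C,\Gamma,\sigma_0>0$ such that, for every continuous $\varphi$ and $\sigma\le\sigma_0$,*

$$R(\sigma)\le C\,\{\omega(\sigma)+\Omega_J(\Gamma\sigma)\}.$$

*When $M\le c_0B$, the same $\Gamma\ge 1$ can be used here and in Theorem 1.*

If $\varphi$ is affine within $2\varepsilon$ of $M$ and within $2\varepsilon$ of $-M$, then $\Omega_I=\Omega_J$ for small $\sigma$. The two theorems then show that hyperrectangles capture the whole difficulty.

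**Corollary 2.** *If $M\le c_0B$, then $R_0(\sigma)\le R(\sigma)\le CR_0(\Gamma^2\sigma)$ for all such $\varphi$ and all small $\sigma$.*

## 4. Regular and nonregular integrands

In this section $M\le c_0B$, and constants may depend on a fixed $\varphi$. We write $\omega_j(\varphi,t)$ for the $j$th modulus of smoothness on $[-M,M]$.

When $k=0$ we have

$$\omega_1(\varphi,\sigma)\le\omega(\sigma)\le2\omega_1(\varphi,\sigma). \tag{4.1}$$

The first inequality uses constant functions. The second follows by integrating $|\varphi(u)-\varphi(u')|\le(1+|u-u'|/\sigma)\,\omega_1(\varphi,\sigma)$. Since $\rho_1=\sigma$ in this case, $\omega$ is equivalent to a term $m=1$ in (1.4).

**Theorem 3.** *Let $k=0$, $M\le B$, $\gamma=1+d/(2s)$ and $b>0$. Suppose that $\varphi$ is continuous, is $C^4$ near $\pm M$, and is not affine on $[-M,M]$. Then $R(\sigma)=O(\sigma^b)$ if and only if*

$$b\le\min\Big(1,\frac{8s}{4s+d}\Big)\quad\text{and}\quad\omega_4(\varphi,t)=O\Big(\big[t^\gamma\log^{\gamma-1/2}(1/t)\big]^b\Big)\ \text{ as }t\to0. \tag{4.2}$$

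The examples use the Jackson–Whitney inequality (DeVore and Lorentz (1993)):

$$E_m(t;J)\le C_j\,\omega_j(\varphi,t/m)\qquad(m\ge j), \tag{4.3}$$

where the modulus is taken on $J$. They also use $r_m\le Ca/L$, which follows from Lemma 2 below.

**Example 1.** For $\varphi(u)=u^2$ only $m=2$ contributes, and $\Omega_I(\sigma)\asymp\sigma^{8(s-k)/(4s+d)}$. For $d=1$ this is the square root of Fan's nonregular mean squared error.

**Example 2.** Let $\varphi(u)=|u|^p$, where $p>0$ is not an even integer. Bernstein's theorem on the approximation of $|u|^p$ gives $E_L(\rho_L;I)\asymp(a/L)^p$. By (4.3), the $m$th term is $O(r_m^{\min(m,p)})$. Hence, for $k=0$,

$$R(\sigma)\asymp\sigma+\sigma^{8s/(4s+d)}+\Big[\frac{(\sigma^2L)^{s/(2s+d)}}{L}\Big]^p.$$

Now let $p=1$ and let $k$ be arbitrary. Splitting the wavelet expansion at width $\sigma^{1/s}$ gives $\omega(\sigma)\le C\sigma^{\alpha/s}=o(a/L)$. Therefore $R(\sigma)\asymp(\sigma^2L)^{(s-k)/(2s+d)}/L$. The case $d=k=1$ is the total variation of $f$.

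**Example 3.** (Every order is needed.) Let $k=0$ and $\varphi(u)=\cos(\sigma^{-z}u)$, where $0<z<2s/(2s+d)$. For fixed $m$, the $m$th term has order

$$\sigma^{F(m)-mz},\qquad F(m)=\frac{2sm^2}{(2s+d)m-d}.$$

Terms of large order are negligible, since they are at most $(C\sigma^{-z}a/L)^m$. The function $F$ is strictly convex. Its increments are positive from $m=2$ on, and they increase to $2s/(2s+d)$. So for each $m\ge2$ we can choose a positive $z$ strictly between $F(m)-F(m-1)$ and $F(m+1)-F(m)$. The $m$th term then exceeds all the others by a power of $\sigma$.

**Example 4.** (A nonregular functional whose difficulty is one-dimensional.) Let $d=1$, $s=6$ and $T(f)=\int|f'''|^3$. By (4.3), $\Omega_J(\sigma)=O(\sigma^{24/25})$.

Take $f\in\frac12\Sigma$ with $f'''(x)=cx$ near $0$. Add $cw^6\chi(x/w)$, where $\chi$ is a smooth bump with $\chi(0)\ne0$. The perturbation has $L_2$ norm of order $w^{13/2}$. Since $\int y|y|\chi'''(y)\,dy=-4\chi(0)$, it changes $T$ by a nonzero multiple of $w^6$, up to $O(w^8)$. Thus

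$$R(\sigma)\asymp\omega(\sigma)\ge c\,\sigma^{12/13}.$$

In Fan's quadratic examples, one-dimensional subproblems give the right rate only in the regular case. This example shows that the same is not true of general integrands.

## 5. Comparison with earlier work

The role of $\omega$ for linear functionals is due to Donoho and Liu; we use the form in Donoho (1994). The second-order lower bound goes back to Ibragimov, Nemirovskii and Khas'minskii (1987), Bickel and Ritov (1988) and Fan (1991).

For densities, Birgé and Massart (1995) and Kerkyacharian and Picard (1996) extended the quadratic rates to smooth integrands. Smoothness thresholds for the worst functional in a class of smooth functionals appear in Ibragimov *et al* (1987), Nemirovski (2000) and Koltchinskii and Zhilova (2021). Theorem 3 differs in being necessary and sufficient for each individual integrand.

Lepski, Nemirovski and Spokoiny (1999) used priors with many matching moments for $L_r$ norms. For fixed even $m$, with $k=0$ and $d=1$, our $\rho_m$ has the order of their rate for the $L_m$ norm. Cai and Low (2011) combined best polynomial approximation with Hermite polynomials. Han, Jiao and Mukherjee (2020) used such estimators with a pilot to obtain the rates for $L_r$ norms over Besov balls of finite integrability index. Their paper leaves a logarithmic gap for Hölder balls. Example 2 shows that on the periodic Hölder ball the $L_1$ norm is easier, by a logarithmic factor, than on their classes. We use all of these devices.

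General separable functionals $\sum_it(\theta_i)$ in sequence models were studied by Polyanskiy and Wu (2019), through a $\chi^2$ modulus, and by Collier and Comminges (2019), through polynomial approximation under growth and nonsmoothness conditions. Such models correspond to a single resolution level. In (1.2) all levels interact inside $\varphi$.

Discarding interactions according to their levels occurs in Kerkyacharian and Picard (1996) for the cubic functional, and in the higher-order estimators of Robins *et al* (2008). The ingredients added here are:

- the truncation rule $\mathcal K_m$, with a risk bound uniform in the degree;
- the nested parity priors, which match that bound;
- a deconvolution argument that turns these priors into a lower bound for an arbitrary $\varphi$.

## 6. Discussion

*a) The range.* The plain Hölder ball is the case in which $M$ is so large that the second constraint in (1.2) is inactive. Theorem 2 applies to it directly. Theorem 1 applies to its subset with $M=c_0B$, which for $k=0$ is the whole ball. We have not determined the effect of singularities of $\varphi$ located exactly at $\pm M$.

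*b) Constants.* For rapidly oscillating integrands, a constant change in $\sigma$ can change $\Omega$ by more than a constant factor. For these, (1.5) determines the required noise level within a constant factor, but need not determine the risk at a given $\sigma$ within one. In the examples above it does both.

*c) Other functionals.* For $k\ge1$ we have left $\omega$ as a deterministic extremal problem. Integrands that involve several derivatives at once, such as Fisher information, are not covered. An integrand such as $f'\chi(f)$ integrates to zero however rough $\chi$ is, so (1.4) cannot carry over unchanged.

## 7. Proofs

Write $\Omega_I(\sigma,\lambda)=\max_{2\le m\le L}E_m(\lambda\rho_m;I)$, and likewise for $J$. Put

$$\Delta_b\chi(u)=\tfrac12\{\chi(u+b)-\chi(u-b)\}.$$

We first collect the properties of the scales (1.3). They rest on the identity

$$h_m^{2s+d}=\mu_m\sigma^2h_m^{d/m}. \tag{7.1}$$

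**Lemma 2.** *For small $\sigma$ the following hold.*

*(a) If $1\le l\le m\le L$, then*

$$h_l\le e^{-c(L/l-L/m)}h_m,\qquad r_l\le Ce^{-c(L/l-L/m)}r_m,\qquad e^{-CL/m}h\le h_m\le h.$$

*In particular, $h_m\le Ce^{-cL/m}h$ and $r_m\le Ce^{-cL/m}a/L$.*

*(b) If $1\le l<m\le L$, then $r_l^la^{m-l}/(m-l)!\le(Cr_m)^m$. For $l=1$ this remains true when the left side is multiplied by $L$.*

*(c) For every $\Lambda\ge1$ there is $\Gamma\ge1$ such that $\Omega_I(\sigma,\Lambda\lambda)\le\Omega_I(\Gamma\sigma,\lambda)$ for all $\lambda>0$, and likewise for $J$. Here the threshold for $\sigma$ also depends on $\Lambda$.*

**Proof.** (a) Put $y=L/l-L/m$. The exponent in the definition of $h_l$ exceeds that of $h_m$ by at least $cy/L$. Also $\mu_l\sigma^2\le\mu_m\sigma^2\le e^{-L}$. This gives the first inequality. The second follows because $\mu_m/\mu_l\le(m/l)^2\le(1+y)^2$. By (7.1),

$$(h/h_m)^{2s+d}=(L/\mu_m)\,h_m^{-d/m}.$$

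This gives the third, since $1\le L/\mu_m\le(L/m)^2$ and $e^{-CL}\le h_m\le1$.

(b) Let $\vartheta=\alpha/(2s+d)<1/2$. By (7.1),

$$r_m^m=(a/L)^m(L/\mu_m)^{m(1-\vartheta)}h_m^{\vartheta d}.$$

With $i=m-l$, it follows that

$$\frac{r_l^la^i}{i!\,r_m^m}=\frac{L^i}{i!}\Big(\frac{\mu_m}L\Big)^{i(1-\vartheta)}\Big(\frac{\mu_m}{\mu_l}\Big)^{l(1-\vartheta)}\Big(\frac{h_l}{h_m}\Big)^{\vartheta d}\le e^{3m}\Big(1+\frac L{m^2}\Big)^ie^{-cy}.$$

Here we used $1/i!\le e^m/m^i$, $\sqrt{L\mu_m}/m\le1+L/m^2$ and $(m/l)^{2l}\le e^{2i}$. Since $y\ge iL/m^2$, the right side is at most $C^me^{-cy/2}$. When $l=1$ we have $y\ge L/2$, which absorbs the extra factor $L$.

(c) Take $\Gamma=e^i$ with $i$ a positive integer. Passing from $\sigma$ to $\Gamma\sigma$ replaces $L$ by $L-i$, and we may assume that $L\ge2i$. For $m\le L-i$, (1.3) gives $\rho_m(\Gamma\sigma)\ge\frac12\Gamma^{2\vartheta}\rho_m(\sigma)$. For $m>L-i$, part (a) gives $\rho_m(\sigma)\le C\rho_{L-i}(\sigma)$, and $E_m\le E_{L-i}$. Now take $i$ large. ∎

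**Proof of Lemma 1.** The measures $2\xi_+$ and $2\xi_-$ are probabilities. Let $p_\pm$ be the corresponding mixture densities of one row $y_i$, relative to the standard normal law. Jensen's inequality and the symmetry of $|\xi|$ give $p_++p_-\ge2e^{-\sum S_j/2}$. Under the standard normal law,

$$E(p_+-p_-)^2=4\prod_j\sum_{l\ge m_j}\frac{S_j^l}{l!}\Big(\int\theta^ld\xi_j\Big)^2\le4\prod_j\frac{S_j^{m_j}e^{S_j}}{m_j!}.$$

By (2.1),

$$E(\sqrt{p_+}-\sqrt{p_-})^2\le E\frac{(p_+-p_-)^2}{p_++p_-}\le\frac1{4n}.$$

The two $n$-fold products are therefore at total variation distance at most $1/2$.

The prior means of $\sum t(\theta_i)$ differ by $G=2n|\int t\,d\xi|$. Take an estimator with maximum root mean squared error $R_2$. Under either mixture, its root mean squared distance from the prior mean is at most $V=R_2+\sqrt n(\max t-\min t)$. Test by choosing the nearer prior mean. Chebyshev's inequality gives $1/2\le8V^2/G^2$, so $G\le4V$. ∎

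**Proof of Theorem 1.** Write $R_0=R_0(\sigma)$.

*Step 1: segments.* Two signals at $L_2$ distance at most $\sigma$ give laws at total variation distance less than $1/2$. The testing argument just used gives $\omega(\sigma)\le4R_0$. Since $\Sigma$ is convex, subdividing a segment gives

$$\operatorname{osc}_\Sigma T:=\max_\Sigma T-\min_\Sigma T\le(1+2B/\sigma)\,\omega(\sigma). \tag{7.2}$$

We claim that some affine function $\ell$ satisfies

$$\max_{[-M,M]}|\varphi-\ell|\le10\operatorname{osc}_\Sigma T\le CR_0/\sigma. \tag{7.3}$$

For $k=0$, use constant signals.

For $k\ge1$, subtracting an affine function from $\varphi$ changes $T$ by a constant. So we may assume that $\varphi(\pm M)=0$. Let $|\varphi|$ attain its maximum $X$ over $[-M,M]$ at $u$. By symmetry, assume that $u\ge0$. Consider the periodic step function equal to $u$ on a fraction $M/(M+u)\ge1/2$ of the period and to $-M$ on the rest. It has mean zero. Smooth it with a fixed smooth probability kernel supported on an interval of length $1/20$, and call the result $G$.

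Then $G(x_1+\dots+x_d)=Df(x)$ for a periodic $f$ with $\|f\|_s\le C(s,d,D)M$. Thus $f\in\Sigma$ if $c_0$ is small. The smoothing changes the values on a set of measure at most $1/10$, so $|T(f)|\ge X/2-X/5$. The same construction with $M$ in place of $u$ gives $|T|\le X/5$. This proves (7.3).

*Step 2: bumps.* Fix a smooth periodic $F$ with $|DF|\le1$ everywhere and $DF=1$ on a cube $Q$. For $k=0$ take $F=1$. For $k\ge1$ take a function of $x_1+\dots+x_d$ as above. Require $c_0\|F\|_s\le1$.

Let $I'=[-M+\varepsilon/2,M-\varepsilon/2]$. For $u\in I'$ and small $\sigma$, we have $uF+\eta\in\Sigma$ whenever $\|\eta\|_s\le c$ and $\|D\eta\|_\infty\le a$.

Choose a smooth $\psi$, supported in $(-1/2,1/2)^d$, with two properties:

- on $[-1/4,1/4]^d$ it is a monomial of degree $k$, and $D\psi=1$ there;
- it is orthogonal to all polynomials of degree at most $k$.

The second property can be arranged by a correction outside the inner cube. Put $g=D\psi$ and $\psi_w(x)=w^s\psi(x/w)$. Then $\int g=0$, and the functions $\psi_w,\psi_{w/2},\psi_{w/4},\dots$ are orthogonal.

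Place such chains in disjoint cubes of side $w$. Every finite combination with coefficients in $[-1,1]$ has $\|\cdot\|_s\le C$. For integer $s$, this holds because the derivatives of order $s>k$ of the different bumps are nonzero on disjoint sets. For noninteger $s$, with fractional part $\zeta$, sum the bound $C\min(w'^\zeta,|x-x'|w'^{\zeta-1})$ over the dyadic widths $w'$.

We will apply Lemma 1 to $n\asymp w^{-d}$ disjoint cubes in $Q$, with $w\le Ch$ and $\|D\eta\|_\infty\le a$. Here $t$ is the integral of $\varphi(u+D\eta)$ over one cube. Let $e(u)$ be the error of best affine approximation to $\varphi$ on $[u-a,u+a]$. Since $D\eta$ has integral zero over each cube,

$$\sqrt n\,(\max t-\min t)\le Ch^{d/2}e(u). \tag{7.4}$$

*Step 3: one level and $L$ moments.* There is an even continuous function $\Psi$, supported on $[-1,1]$, such that

$$\int\Psi P=P(0)\ \ (\deg P<L),\qquad\int|\Psi|\le3,\qquad\int|d\Psi|\le CL.$$

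To construct it, let $U$ be the de la Vallée-Poussin kernel that reproduces trigonometric polynomials of degree $L+1$, normalized to have integral one. Over a period, $\int|U|\le3$ and $\int|U'|\le CL$. Set

$$\Psi(\sin z)=\{U(z)+U(\pi-z)\}\cos z,\qquad|z|\le\pi/2.$$

The reproducing property follows by integrating $U$ against $P(\sin z)\cos^2z$.

Use the single edge $c_2\psi_h$ in each cube, and take $\xi$ proportional to $\delta_0-\Psi(\theta)\,d\theta$. Then $m_1=L$, $S_1=c_2^2\|\psi\|_2^2L$ and $n\le e^{CL}$. For a small constant $c_2$, condition (2.1) and the requirements of Step 2 hold.

Let $G=g(y)$, where $y$ is uniform on $\{g\ne0\}$, and define

$$\mathcal D_0\chi(u)=\chi(u)-E\int\Psi(\theta)\,\chi(u+c_2aG\theta)\,d\theta.$$

Lemma 1 and (7.4) give

$$|\mathcal D_0\varphi(u)|\le C\{R_0+h^{d/2}e(u)\},\qquad u\in I'. \tag{7.5}$$

*Step 4: nested levels and parity.* Fix $2\le m\le L$. Put

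$$K=\lceil c_1\min(m,L/m)\rceil=\lceil c_1m/\mu_m\rceil.$$

By Lemma 2(a) and $h_m\le e^{-cL}$, we can fix $c_1\le1$ so small that

$$2^Kh_m\le Ch,\qquad 2^{K\alpha}r_m\le Ca/L,\qquad 2^{K(2s+d)}h_m^{d/m}\le C. \tag{7.6}$$

Distribute the indices $1,\dots,m-2$ as evenly as possible over the levels $1,\dots,K$. Put the indices $m-1$ and $m$ at level $K+1$. Let $j_i$ be the level of index $i$, and let $\bar\jmath$ be the mean of the $j_i$. The number $m_j$ of indices at level $j$ is at most $C\mu_m$. Give level $j$ the width $w_j=2^{\bar\jmath-j}h_m$. Then

$$\prod_iw_{j_i}=h_m^m,\qquad h_m\le w_1\le2^Kh_m.$$

In each cube of side $w_1$ use the perturbation

$$\eta=\frac{c_3}{\mu_m}\sum_{i=1}^m\epsilon_i\psi_{w_{j_i}},\qquad\epsilon_i=\pm1.$$

It lies in the hyperrectangle with edges $c_3(m_j/\mu_m)\psi_{w_j}$, where empty levels are omitted. The coordinate $\theta_j$ is the mean of the signs at level $j$. Let $\xi_j$ be its law under uniform signs, multiplied by the product of those signs. This product is a function of $\theta_j$, and $\xi_j$ satisfies the assumptions of Lemma 1.

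Put $b_i=c_3w_{j_i}^\alpha/\mu_m$. By (7.6),

$$\prod_ib_i=(c_3r_m)^m,\qquad b_i\le Cc_3a/L. \tag{7.7}$$

So the requirements of Step 2 hold for small $c_3$. Next,

$$\frac{S_j}{m_j}\le Cc_3^2\,\frac{w_j^{2s+d}}{\mu_m\sigma^2}\le Cc_3^2$$

by (7.1) and (7.6). Using the first of these inequalities and (7.1) again,

$$\prod_j\frac{S_j^{m_j}}{m_j!}\le\prod_j\Big(\frac{eS_j}{m_j}\Big)^{m_j}\le(Cc_3^2)^mh_m^d.$$

Since $n\le h_m^{-d}$ and $\sum S_j\le Cc_3^2m$, condition (2.1) holds for all small $c_3$, uniformly in $m$.

Outside the innermost cube, $D\eta$ does not depend on $\epsilon_m$, so those points contribute nothing to $\int t\,d\xi$. Inside it, $D\psi_{w_j}=w_j^\alpha$ for every $j\le K$. Hence $\int t\,d\xi=w_{K+1}^d\mathcal D_m\varphi(u)$, where

$$\mathcal D_m=\Delta_{b_1}\cdots\Delta_{b_{m-2}}\int\Delta^2_{b_mg(y)}\,dy.$$

We have $nw_{K+1}^d\ge c2^{-Kd}\ge C^{-m}$. Lemma 1 and (7.4) therefore give

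$$|\mathcal D_m\varphi(u)|\le C^m\{R_0+h^{d/2}e(u)\},\qquad u\in I'. \tag{7.8}$$

*Step 5: deconvolution.* Replace $\varphi$ by the function $\varphi-\ell$ of (7.3), continued by constants outside $[-M,M]$. We keep the original value of $R_0$. The replacement changes neither $\Omega_I$ nor the quantities in (7.5) and (7.8), and now $\|\varphi\|_\infty\le CR_0/\sigma$.

Fix a constant $q$ with $a^q\le\sigma$ for small $\sigma$, and put

$$\|\chi\|_*=\sup_u\,(1+\operatorname{dist}(u,I)/a)^{-q}|\chi(u)|.$$

Translation by $z$ has norm at most $(1+|z|/a)^q$. Outside $I'$ the weight is at most $C\sigma$. So, with the finite number $R'=R_0+h^{d/2}\|e\|_*$,

$$\|\mathcal D_0\varphi\|_*\le CR',\qquad\|\mathcal D_m\varphi\|_*\le C^mR'\quad(2\le m\le L). \tag{7.9}$$

Let $V$ be a real Schwartz function whose Fourier transform equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put $V_\nu(u)=\nu V(\nu u)$ and $\nu=C_2L/a$, where $C_2\ge1$ is chosen below. Write

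$$\varphi_1=V_\nu*\varphi,\qquad\varphi_0=\varphi-\varphi_1.$$

Since $\nu\ge1/a$, convolution with $V_\nu$ is bounded in $\|\cdot\|_*$, uniformly in $C_2$. It commutes with $\mathcal D_0$ and $\mathcal D_m$. Thus (7.9) also holds for $\varphi_0$ and $\varphi_1$.

We first bound $\varphi_0$. Since $V_{\nu/2}*\varphi_0=0$, we have $\varphi_0=\Phi'$, where

$$\Phi=\tilde V(\nu\,\cdot/2)*\varphi_0,\qquad\tilde V(u)=1_{\{u>0\}}-\int_{-\infty}^uV.$$

The function $\tilde V$ decreases rapidly, so $\|\Phi\|_*\le C\|\varphi_0\|_*/\nu$. The integral in the definition of $\mathcal D_0$ can be bounded directly, or after integration by parts in $\theta$. Taking the better of the two bounds gives

$$\|\varphi_0-\mathcal D_0\varphi_0\|_*\le C\,E\min\Big(1,\frac1{c_2C_2|G|}\Big)\|\varphi_0\|_*.$$

By dominated convergence we can fix $C_2$ so that the coefficient on the right is at most $1/2$. Then

$$\|\varphi_0\|_*\le CR'. \tag{7.10}$$

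We next bound the derivatives of $\varphi_1$. If $\chi$ is bounded with spectrum in $[-2\nu,2\nu]$, then $\chi'=V_{2\nu}'*\chi$, so $\|\chi'\|_*\le C\nu\|\chi\|_*$. Let $\mathcal A_b\chi(u)$ be the average of $\chi$ between $u-b$ and $u+b$. For such $\chi$,

$$\|\chi-\mathcal A_b\chi\|_*\le\tfrac15\|\chi\|_*\qquad\text{if }|b|\le c/\nu.$$

By (7.7) we can now fix $c_3$ so that this applies to every $b_i$ and every $b_mg(y)$. For these values we also have $\|\chi-\mathcal A_b^2\chi\|_*\le\frac12\|\chi\|_*$. Since $\Delta_b\chi=b\mathcal A_b\chi'$,

$$\mathcal D_m\varphi_1=(c_3r_m)^m\mathcal A_{b_1}\cdots\mathcal A_{b_{m-2}}\int g(y)^2\mathcal A^2_{b_mg(y)}\varphi_1^{(m)}\,dy.$$

All these operators preserve the spectral condition. The norm of the right side is therefore at least $(c_3r_m/2)^m\|g\|_2^2\,\|\varphi_1^{(m)}\|_*$. Hence

$$\|\varphi_1^{(m)}\|_*\le(C/r_m)^mR',\qquad2\le m\le L. \tag{7.11}$$

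It remains to remove $e$ from $R'$. By (7.10) and the case $m=2$ of (7.11), $\|e\|_*\le C(1+a^2/r_2^2)R'$. For small $\sigma$ we have $\mu_2=1$, and

$$h^{d/2}a^2/r_2^2\le h^{d/2}(h/h_2)^{2s}=L\,(h_2/h)^{d/2}\longrightarrow0.$$

So $R'\le2R_0$ for small $\sigma$, uniformly in $\varphi$. Taylor's formula for $\varphi_1$ now gives

$$E_m(\lambda\rho_m;I)\le\|\varphi_0\|_*+\|\varphi_1^{(m)}\|_*\frac{(\lambda mr_m)^m}{m!}\le CR_0$$

for a small constant $\lambda$ and all $2\le m\le L$. Lemma 2(c) completes the proof. ∎

**Proof of Proposition 1.** Assume that $\|p\|_\infty=1$. Expand (3.3) using

$$\mathrm{He}_l(v+Z;V)=\sum_i\binom liv^{l-i}\,\mathrm{He}_i(Z;V).$$

This writes $\hat U_m/m!$ as a sum over pairs $\beta\le\kappa$ with $\kappa\in\mathcal K_m$, where $\beta$ records the degrees in the noise. The terms with $\beta=0$ are the retained part of $\int pv^m/m!$.

For $\beta\ne0$, the field $\prod_j\mathrm{He}_{\beta_j}(Z_j;\operatorname{Var}Z_j)$ is centered. Its covariance is $\beta!\prod_j\operatorname{Cov}(Z_j(x),Z_j(x'))^{\beta_j}$. By (3.1), the term $(\beta,\kappa)$ has root mean square at most $C^mN_\beta A_{\kappa-\beta}$, and here $N_\beta\le A_\beta$.

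If $|\kappa|=m$ and $\kappa\notin\mathcal K_m$, there is $0\ne\beta\le\kappa$ with $A_\beta<N_\beta$. The omitted term is at most $C^mA_\kappa\le C^mA_\beta A_{\kappa-\beta}$.

Since $\sum_ja_j\le Ca$, the total root mean squared error is at most

$$C^mm!\sum_{l=1}^mX_l\frac{a^{m-l}}{(m-l)!},\qquad X_l=\sum_{|\beta|=l}\min(A_\beta,N_\beta).$$

By Lemma 2(b) and $m!\,r_m^m\le\rho_m^m$, it is enough to prove that

$$X_1\le CLr_1,\qquad X_l\le(Cr_l)^l\quad(2\le l\le L). \tag{7.12}$$

Put $\mu=\mu_l$ and $t_j=H_j/h_l$. For $|\beta|=l$ and $0\le\lambda\le1$, (3.2) and (7.1) give

$$\min(A_\beta,N_\beta)\le A_\beta^{1-\lambda}N_\beta^\lambda=r_l^l\Big(\frac{\mu^l}{\beta!}\Big)^{1-\lambda/2}t_{j(\beta)}^{\lambda d/2}\prod_jt_j^{z\beta_j}, \tag{7.13}$$

where $z=\alpha-\lambda(s+d/2)$. We also use the following bound, valid for $y_j\in[0,1]$:

$$\sum_{|\beta|=l}\Big(\frac{\mu^l}{\beta!}\Big)^{1-\lambda/2}\prod_jy_j^{\beta_j}\le2^l\exp\Big(2\mu\sum_jy_j\Big). \tag{7.14}$$

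To prove it, note that $(\mu^i/i!)^{1-\lambda/2}\le1+\mu^i/i!$ for $i\ge1$. Hence

$$\sum_{i\ge0}(\mu^i/i!)^{1-\lambda/2}(y_j/2)^i\le e^{\mu y_j/2}+y_j\le e^{2\mu y_j}.$$

Multiplying over $j$ gives (7.14).

*Case I: $l^2>L$.* Choose $\lambda\in(0,1)$ so that $z=\alpha l/(2L)$. Lemma 2(a) gives $t_j\le e^{CL/l}2^{-j}$. Thus $t_j^z\le C2^{-jz}$, and $t_{j(\beta)}^{\lambda d/2}\le C^l$ because $L/l<l$. Apply (7.14) with $y_j=2^{-jz}$. Since $\mu\sum y_j\le C\mu L/l=Cl$, we obtain (7.12).

*Case II: $l^2\le L$.* Now $\mu=1$. Choose $\lambda=\alpha/(s+d/2-d/(2l))$, so that $z=-\lambda d/(2l)$. The right side of (7.13) becomes

$$r_l^l\,(\beta!)^{-(1-\lambda/2)}\prod_j2^{-|z|(j(\beta)-j)\beta_j}. \tag{7.15}$$

This is unchanged when $\beta$ is shifted along the levels.

A shift by one level upward multiplies $A_\beta$ by $2^{-l\alpha}$ and $N_\beta$ by $2^{lk+(l-1)d/2}$. For $l\ge2$, the sum of $\min(A_\beta,N_\beta)$ over all shifts of one multi-index is therefore bounded by two geometric series. It is at most $C$ times (7.15). To sum over the shift classes, number the levels downward from the highest occupied one and apply (7.14) with $y_i=2^{-|z|i}$. Since $\sum y_i\le Cl$, we obtain (7.12).

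For $l=1$, each term is at most $r_1$ by (7.15). The terms with $j>CL$ sum to at most $\sum_{j>CL}a_j\le r_1$ if $C$ is large. Thus $X_1\le CLr_1$. ∎

**Proof of Theorem 2.** By adding and subtracting independent noise, we obtain two independent observations $Y'$ and $Y''$ of noise level $\sqrt2\sigma$. The randomization can be removed at the end by conditional expectation.

*Step 1: the pilot.* The supremum of the noise in $D\Pi_0Y'$ is at most $C\tau_0$ times the largest absolute value of at most $Ch^{-d}$ standard normal variables. Also $\tau_0\sqrt L=a$. Hence $\|D\Pi_0Y'-Df\|_\infty\le Ca$ with probability at least $1-\sigma^2$.

Fix a finite $a$-net of the compact set $D\Sigma$ in the supremum norm. Let $g_0$ be its element nearest to $D\Pi_0Y'$. Then $|g_0|\le M$, and for a suitable $C_1$ we have $f\in\Sigma'$ with probability at least $1-\sigma^2$. We condition on $g_0$ and use $Y''$ from here on. Since $g_0$ takes finitely many values, no question of measurable selection arises.

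*Step 2: local polynomials.* Let $\Lambda$ be a large constant and put $\Omega=\Omega_J(\sigma,\Lambda)$. For $|u|\le M$, let $P_u$ be the best approximation to $\varphi$ of degree less than $L$ on the interval of length $\Lambda\rho_L$ centered at $u$. It depends continuously on $u$. For large $\Lambda$ and small $\sigma$, this interval contains $[u-C_1a,u+C_1a]$ and lies in $J$. On it, $|\varphi-P_u|\le\Omega$.

On polynomials we have $\Delta_b=\sinh(b\,d/du)$, and hence $b\,d/du=\operatorname{arsinh}\Delta_b$. The absolute values of the Taylor coefficients of $\operatorname{arsinh}$ sum to $\pi/2$. Thus, for $2\le m<L$,

$$b^m|P_u^{(m)}(u)|\le(\pi/2)^m\max_{m\le l<L}|\Delta_b^lP_u(u)|.$$

By Lemma 2(a) we may take $b=c\Lambda r_m$ with $2b\le\Lambda r_l$ for all $m\le l\le L$. The nodes of $\Delta_b^l$ then span an interval centered at $u$ of length at most $\min(\Lambda\rho_l,\Lambda\rho_L)$. The operator $\Delta_b^l$ has total weight one and annihilates polynomials of degree less than $l$. Therefore

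$$|\Delta_b^lP_u(u)|\le|\Delta_b^l\varphi(u)|+\Omega\le2\Omega.$$

Put $p_m(x)=P^{(m)}_{g_0(x)}(g_0(x))/m!$. We have shown that

$$\|p_m\|_\infty\le2\Omega\Big(\frac C{\Lambda\rho_m}\Big)^m,\qquad2\le m<L, \tag{7.16}$$

where $C$ does not depend on $\Lambda$.

On $\Sigma'$ we have $|T-T_1-T_2|\le\Omega$, where

$$T_1(f)=\int(p_0+p_1v),\qquad T_2(f)=\sum_{2\le m<L}\int p_mv^m.$$

Fix $\Lambda$ large enough. By Proposition 1 and (7.16), $T_2$ can be estimated on $\Sigma'$ with root mean squared error at most $2\Omega\sum_{m\ge2}(C/\Lambda)^m\le\Omega$.

*Step 3: the linear term.* Since $T_2$ has such an estimator, the two-point testing bound shows that its modulus on $\Sigma'$ at distance $\sigma$ is at most $4\Omega$. The modulus of $T_1$ on $\Sigma'$ at that distance is therefore at most $\omega(\sigma)+6\Omega$.

We now use the following result of Donoho (1994). In white noise of level $\sigma'$, a continuous affine functional on a compact convex subset of $L_2$ has an affine estimator whose maximum root mean squared error is at most an absolute constant times its modulus at $\sigma'$.

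The set $\Sigma'$ is compact and convex. The functional $T_1$ is continuous on it, because $L_2$ convergence within $\Sigma$ implies uniform convergence of $Df$. By convexity, the modulus at $\sqrt2\sigma$ is at most twice the modulus at $\sigma$. Hence $T_1$, and with it $T$, can be estimated on $\Sigma'$ with error at most $C\{\omega(\sigma)+\Omega\}$.

Finally, project the estimate onto the interval $T(\Sigma)$, using any point of that interval if $\Sigma'$ is empty. The projection cannot increase the error. By (7.2), the event $f\notin\Sigma'$ adds at most $\sigma\operatorname{osc}_\Sigma T\le C\omega(\sigma)$ to the root mean squared error. Lemma 2(c) gives $\Omega\le\Omega_J(\Gamma\sigma)$. Applying that lemma with the larger of $\Lambda$ and the constant $1/\lambda$ from the proof of Theorem 1 gives a common $\Gamma$. ∎

**Proof of Theorem 3.** Choose $\varepsilon$ so that $\varphi$ is $C^4$ within $3\varepsilon$ of $\pm M$ and is not affine on $I$. By (1.6),

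$$\sigma=(a/L)^\gamma L^{\gamma-1/2},\qquad\log(L/a)\asymp L. \tag{7.17}$$

The first condition in (4.2) implies $b\gamma\le4(2s+d)/(4s+d)<4$.

*Necessity.* The first condition follows from Corollary 1 and (4.1), since $\omega_1(\varphi,\sigma)\ge c\sigma$.

For the second, take $\sigma=e^{-n}$, so that $L=n$, and write $t_n$ for the corresponding value of $r_L$. Then $t_n\asymp a/L$ and $t_{n+1}/t_n\to e^{-1/\gamma}$. Let $|u|\le M-2\varepsilon$. Let $P_n$ be the best approximation to $\varphi$ of degree less than $n$ on the interval $I_n$ of length $nt_n$ centered at $u$. For $n\ge n_0$ these intervals are nested and lie in $I$. By Theorem 1, $|\varphi-P_n|\le Ce^{-bn}$ on $I_n$.

Bernstein's inequality for polynomials gives

$$|(P_{n+1}-P_n)^{(4)}|\le Ce^{-bn}t_n^{-4}$$

on the middle half of $I_{n+1}$. These bounds increase geometrically because $b\gamma<4$. Also $P_{n_0}^{(4)}$ is bounded on $I_{n_0}$, uniformly in $u$. Summing gives $|P_n^{(4)}|\le Ce^{-bn}t_n^{-4}$ on the middle half of $I_n$.

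Hence, for large $n$, every fourth difference of $\varphi$ centered at $u$ with step at most $t_n$ is $O(e^{-bn})$. Within $2\varepsilon$ of $\pm M$ these differences are $O(t_n^4)$, which is smaller. Now (7.17) gives the second condition in (4.2).

*Sufficiency.* Since $\varphi$ is $C^4$ near $\pm M$ and $b\gamma<4$, the bound on $\omega_4$ also holds on $J$. For $m\ge4$, (4.3), Lemma 2(a) and (7.17) give

$$E_m(\rho_m;J)\le C\omega_4(\varphi,Ca/L)\le C\sigma^b.$$

For $m\le3$ we use Marchaud's inequality on $J$ (DeVore and Lorentz (1993)):

$$\omega_m(\varphi,t)\le Ct^m\Big(\max_J|\varphi|+\int_t^1\frac{\omega_4(\varphi,z)}{z^{m+1}}\,dz\Big).$$

For each $\delta>0$ it gives $\omega_m(\varphi,t)\le C_\delta(t^m+t^{b\gamma-\delta})$. For these $m$ and small $\sigma$, $r_m$ is a power of $\sigma$ with exponent strictly greater than $1/\gamma$. So $r_m^{b\gamma-\delta}\le\sigma^b$ if $\delta$ is small. Moreover $r_1=\sigma$ and $r_3^3\le r_2^2=\sigma^{8s/(4s+d)}$, so $r_m^m\le\sigma^b$ by the first condition in (4.2).

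By (4.1) and (4.3), we conclude that $\omega(\sigma)+\Omega_J(\sigma)=O(\sigma^b)$. Theorem 2 completes the proof. ∎
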